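\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{indentfirst}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clm}{Claim}

\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\Ext}{Ext}

\title[Repairing Implication Bases]{A Quadratic Threshold for Repairing Implication Bases into Convex Geometries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent
A set of implications that holds in some convex geometry on its ground set holds in a largest one, which we call its repair. Bichoupan proved that it is co-NP-complete to decide whether the implications already define a convex geometry, so no polynomial-time algorithm finds a basis for the repair unless P${}={}$NP. We make this obstruction unconditional and determine how far it persists when the basis may use auxiliary points. For every $\varepsilon>0$ and all large $N$, there is a set of implications on $N$ points, of size at most $N^2$, whose repair needs more than $2^{N^{1-\varepsilon}}$ implications even if the ground set is enlarged to $N^{2-\varepsilon}$ points. The exponents $1$ and $2$ are both optimal: $2^N$ implications always suffice, and every repair is the restriction of a convex geometry on at most $N^2$ points whose basis can be computed in polynomial time.
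\end{abstract}

\maketitle

\section{Introduction}

Convex geometries, studied systematically by P. Edelman and R. Jamison \cite{EdJa85}, abstract the convex hull operator on a finite set of points. Like all finite closure systems, they can be described by implication bases. K. Adaricheva asked how hard it is to optimize such a basis, and how hard it is to tell whether a given basis defines a convex geometry \cite{Ada17}. T. Bichoupan showed that optimization is NP-hard and that recognition is co-NP-complete \cite{Bic22}. Since then, A. Meunier, L. Nourine and S. Vilmin have characterized the optimum bases of convex geometries \cite{MNV26}, and J. Ara\'ujo et al.\ have shown that recognition stays co-NP-complete for a digraph convexity defined by implications with two-element left sides \cite{ADGPT26}.

In applications, a set of implications $\Sigma$ can be repaired instead of tested. J.-P. Doignon observed that if $\Sigma$ holds in some convex geometry on its ground set, then it holds in a largest one \cite{Doi14}. We call this geometry the \emph{repair} of $\Sigma$. H. Yoshikawa, H. Hirai and K. Makino used it to build models of learners from the answers of an expert \cite{YHM17}. They showed that its closure operator can be evaluated in linear time, and that describing a convex geometry as a repair amounts to the description by rooted sets of B. Korte and L. Lov\'asz \cite{KoLo84}. Such a description need not be an implication basis, as M. Wild had already noted \cite{Wild94}.

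Bichoupan's recognition theorem limits our ability to return from the repair to an implication basis. Two bases on the same ground set can be tested for equivalence in polynomial time, so an efficient algorithm producing a basis for the repair would decide whether $\Sigma$ defines a convex geometry. This argument is conditional, and it does not exclude the existence of a short basis. It also breaks down once the new basis may use auxiliary points, because the equivalence test is then no longer available.

We determine how far the obstruction extends. Let $N$ be the number of points of $\Sigma$. In Section \ref{NoNewS}, a variant of the cycle of implications in Bichoupan's proof gives repairs that need $2^{N-o(N)}$ implications when there are no auxiliary points. Section \ref{UpperS} shows that $N^2$ points remove the obstruction: every repair is the restriction of a convex geometry with at most that many points and with a basis computable in polynomial time.

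The main result, Theorem \ref{MainT} in Section \ref{LowerS}, is that substantially fewer points can be of almost no use. For every $\varepsilon>0$ and all large $N$, there is a $\Sigma$ of size at most $N^2$, with left sides of cardinality bounded in terms of $\varepsilon$, whose repair needs more than $2^{N^{1-\varepsilon}}$ implications on any ground set of at most $N^{2-\varepsilon}$ points. No complexity assumption is used, and the larger closure system is not required to be a convex geometry. Thus the worst-case cost of a repair falls from nearly exponential to polynomial when the number of points reaches $N^{2-o(1)}$. We know of no earlier superlinear lower bound on the number of points needed for a short basis of a repair. The combinatorial part of the proof is in Section \ref{EscapeS}.

The closest earlier results concern the translation of logic programs into propositional formulas. V. Lifschitz and A. Razborov showed, under a complexity assumption, that such a translation needs superpolynomial size if it has no new variables \cite{LiRa06}. R. Ben-Eliyahu and R. Dechter obtained short translations by adding variables for the stages of a derivation \cite{BeDe94}. Section \ref{UpperS} uses that familiar idea, and its point is that the anti-exchange property holds on the enlarged ground set.

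An implication basis with auxiliary points can also be read as a monotone circuit with cycles; see \cite{CaOl25} for lower bounds on such circuits. Every repair has circuits of polynomial size, so a bound on circuit size alone cannot give Theorem \ref{MainT}. Our proof does borrow from that subject. It follows A. Razborov's method of approximations \cite{Raz85}, with robust sunflowers in the sense of B. Rossman \cite{Ros14} supplied by the theorem of J. Park and H.T. Pham \cite{PaPh24}. Its test inputs are modeled on those of lifting theorems \cite{GGKS20,LMMPZ22}.

\section{Definitions and Background Theorems}

Our terminology follows \cite{Bic22}. All ground sets are finite, logarithms are to base $2$, and $[k]=\{1,\dots,k\}$.

An \emph{implication} on $X$ is a pair $A\rightarrow B$ of subsets of $X$ with $B\neq\emptyset$. We always assume that $A\cap B=\emptyset$, since points of $A$ can be dropped from $B$. A set $S$ \emph{respects} $A\rightarrow B$ if $A\not\subseteq S$ or $B\subseteq S$, and an implication \emph{holds} in a closure system if all closed sets respect it. The sets respecting every member of a set of implications $\Sigma$ are the closed sets of a closure system $\langle X,\phi_\Sigma\rangle$, and $\Sigma$ is a \emph{basis} of that system. The set $\phi_\Sigma(S)$ is obtained from $S$ by repeatedly adding the right side of an implication whose left side is already present. The \emph{size} of $\Sigma$ is $\|\Sigma\|=\sum_{(A\rightarrow B)\in\Sigma}(|A|+|B|)$. Every closure system on $N$ points has a basis with at most $2^N$ implications, one for each set that is not closed.
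\newline

A closure system $\langle X,\phi\rangle$ has the \emph{anti-exchange property} if $\phi(C\cup\{x\})\neq\phi(C\cup\{y\})$ whenever $C$ is closed and $x,y$ are distinct points outside $C$. Equivalently, every closed set other than $X$ can be enlarged to a closed set by adding one point \cite{EdJa85}. A \emph{convex geometry} is a closure system with this property in which $\emptyset$ is closed.

A basis $\Gamma$ on a set $Y\supseteq X$ is an \emph{extended basis} of $\langle X,\phi\rangle$ if
\[
\phi_\Gamma(S)\cap X=\phi(S)\qquad\text{for all } S\subseteq X.
\]
In other words, $\langle X,\phi\rangle$ is the restriction of $\langle Y,\phi_\Gamma\rangle$ to $X$.
\newline

Call a set $\Sigma$ of implications on $X$ \emph{repairable} if it holds in some convex geometry on $X$. A set $Z\subseteq X$ is \emph{supported by} $S$ if every point of $Z\setminus S$ lies in the right side of an implication of $\Sigma$ whose left side is contained in $Z$. Unions of such sets are again supported by $S$, so there is a largest one, denoted $\gamma(S)$. The next theorem is known \cite{Doi14,YHM17}. We include a proof for the present formulation.

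\begin{thm}\label{RepairT}
$\Sigma$ is repairable if and only if $\gamma(\emptyset)=\emptyset$. In that case $\langle X,\gamma\rangle$, called the \emph{repair} of $\Sigma$, is a convex geometry in which $\Sigma$ holds, and its closed sets include those of every other such convex geometry on $X$.
\end{thm}

\begin{proof}
The map $\gamma$ is monotone and $S\subseteq\gamma(S)$. If $Z$ is supported by $\gamma(S)$, then $Z\cup\gamma(S)$ is supported by $S$, so $\gamma$ is a closure operator. If $(A\rightarrow B)\in\Sigma$ and $A\subseteq\gamma(S)$, then $\gamma(S)\cup B$ is supported by $S$, so $\Sigma$ holds in $\langle X,\gamma\rangle$. A set supported by both $C\cup\{x\}$ and $C\cup\{y\}$, where $x\neq y$, is supported by $C$. This gives the anti-exchange property.

It remains to show that $\gamma(S)\subseteq\psi(S)$ for every convex geometry $\langle X,\psi\rangle$ in which $\Sigma$ holds. Suppose not. Enlarge $\psi(S)$ to $X$ one point at a time through $\psi$-closed sets, and let $C$ be the last set that does not contain $\gamma(S)$. Then $\gamma(S)\setminus C$ is a single point $x\notin S$. The implication supporting $x$ has its left side in $C$, so $C$ does not respect it, a contradiction.
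\end{proof}

The operator $\gamma$ can be computed by the iteration
\begin{equation}\label{IterE}
Z_0(S)=X,\qquad Z_{j+1}(S)=S\cup\bigcup\{B:(A\rightarrow B)\in\Sigma,\ A\subseteq Z_j(S)\}.
\end{equation}
These sets decrease, and each contains every set supported by $S$. The sequence is constant from $j=|X|$ on, and its final value is supported by $S$. Hence $Z_{|X|}(S)=\gamma(S)$.
\newline

A family $\mathcal U$ of sets \emph{covers} a family $\mathcal F$ if every member of $\mathcal F$ contains a member of $\mathcal U$. We use the Kahn--Kalai conjecture, proved by Park and Pham \cite{PaPh24}, in the following form.

\begin{thm}\label{PPT}
There is an absolute constant $C_0\geq1$ with the following property. Let $\mathcal F$ be a family of subsets of a finite set, each of cardinality at most $n$, where $n\geq2$. Suppose that a random subset, which includes each element independently with probability $\pi$, contains a member of $\mathcal F$ with probability less than $1/2$. Then $\mathcal F$ has a cover $\mathcal U$ with
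\[
\sum_{U\in\mathcal U}\Bigl(\frac{\pi}{C_0\log n}\Bigr)^{|U|}\leq\frac12 .
\]
\end{thm}

\section{Repairs without Auxiliary Points}\label{NoNewS}

\begin{thm}\label{NoNewT}
For all large $N$, there is a repairable set of implications on $N$ points, of size at most $N^2$, such that every basis of its repair has at least $2^{N-O(N\log\log N/\log N)}$ implications.
\end{thm}

\begin{proof}
Let $b=\lfloor\frac12\log N\rfloor$ and $r=\lfloor N/(2b+1)\rfloor$. Take points $x_1,\dots,x_r$, disjoint blocks $B_1,\dots,B_r$ of $2b$ further points each, and enough unused points to make $N$ in all. With indices modulo $r$, let
\[
\Sigma=\{\,T\cup\{x_i\}\rightarrow\{x_{i+1}\}: i\in[r],\ T\subseteq B_i,\ |T|=b\,\}.
\]
Then $\|\Sigma\|\leq r4^b(b+2)\leq N^2$. For $b=1$ this would be the cycle used in the proof of \cite[Theorem 4]{Bic22}.

Let $S\subseteq B_1\cup\dots\cup B_r$. A set supported by $S$ that contains $x_{i+1}$ must contain $x_i$ and $b$ points of $S\cap B_i$. So $\gamma(S)=S$ if some block has fewer than $b$ points in $S$, and $\gamma(S)=S\cup\{x_1,\dots,x_r\}$ otherwise. In particular, $\Sigma$ is repairable.

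If $S$ has exactly $b$ points in every block, then $S$ is not closed in the repair, but all of its proper subsets are. Thus $S$ is a left side in every basis of the repair. The number of such sets is $\binom{2b}{b}^r\geq(4^b/(2b+1))^r$, which gives the bound.
\end{proof}

This example is easily defeated by auxiliary points. One new point per block, recording that the block is at least half full, is enough for a short extended basis. The example in Section \ref{LowerS} keeps the idea of implications enabled by switch points, but it lets the switches choose which points support each other.

\section{Repairs with Quadratically Many Points}\label{UpperS}

\begin{thm}\label{UpperT}
Given a repairable set of implications $\Sigma$ on $N$ points, one can compute in polynomial time an extended basis of its repair that has at most $N^2$ points, has size at most $N\|\Sigma\|+2N^2$, and itself defines a convex geometry.
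\end{thm}

\begin{proof}
Let $Y=X\times[N]$, and identify $x\in X$ with $(x,N)$. Let $\Gamma$ consist of the following implications:
\begin{itemize}
\item $\{(x,j+1)\}\rightarrow\{(x,j)\}$ for $x\in X$ and $1\leq j<N$.
\item $\emptyset\rightarrow B\times\{1\}$ for $(A\rightarrow B)\in\Sigma$.
\item $A\times\{j\}\rightarrow B\times\{j+1\}$ for $(A\rightarrow B)\in\Sigma$ and $1\leq j<N$.
\end{itemize}
For $S\subseteq X$, the set $\bigcup_{j=1}^N Z_j(S)\times\{j\}$ given by \eqref{IterE} contains $S$ and respects $\Gamma$. By induction on $j$ it is contained in $\phi_\Gamma(S)$, so it equals $\phi_\Gamma(S)$. Its intersection with $X$ is $\gamma(S)$.

Let $C\neq Y$ be closed, and define the height of $x$ to be the number of $j$ with $(x,j)\in C$. Among the points of height less than $N$, choose $x$ with the largest height, say $j-1$. We show that $C\cup\{(x,j)\}$ is closed. Only an implication $A\times\{j\}\rightarrow B\times\{j+1\}$ could fail. If its left side lies in $C\cup\{(x,j)\}$, then $j=1$ or $A\times\{j-1\}\subseteq C$, and in both cases $B\times\{j\}\subseteq C$. Every point of $B$ therefore has height at least $j$, and hence height $N$. This proves the anti-exchange property.

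Finally, $O=\phi_\Gamma(\emptyset)$ is disjoint from $X$, because $\gamma(\emptyset)=\emptyset$. Delete $O$ from $Y$ and from both sides of every implication, and discard the implications whose right sides become empty. The new closed sets are the sets $C\setminus O$ with $C$ closed under $\Gamma$. They form a convex geometry with the same restriction to $X$.
\end{proof}

\section{The Escape Problem on a Butterfly Graph}\label{EscapeS}

Fix an integer $L\geq100$ and let $d=2^{L^2}$. From now on $h$ is sufficiently large in terms of $L$, and asymptotic notation refers to $h\to\infty$ with $L$ fixed. Put
\[
D=d^h,\qquad M=(2h+1)D,\qquad m=D/8^h.
\]
Let $H=\mathbb Z_{2h+1}\times[d]^h$. Its $M$ elements are called \emph{nodes}, and the first coordinate of a node is its \emph{layer}. For each \emph{slot} $i\in[d]$, the node $a=(z,a_1\dots a_h)$ has the \emph{child} $a^i=(z+1,a_2\dots a_hi)$. Every node has $d$ children and $d$ parents. A \emph{walk} moves from a node to one of its children at each step. The $D$ walks of length $h$ from a given node have distinct endpoints.

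For $W\subseteq H$, let $W_0$ be the smallest superset of $W$ such that every node with more than $d/2$ children in $W_0$ belongs to $W_0$. Closures of this kind are used for routing around faults \cite{LeMa92}. Let $W_{j+1}$ be the set of nodes with more than $d/2$ children in $W_j$, so that $W_0\supseteq W_1\supseteq\cdots$. The \emph{depth} $\dep_W(a)$ is the number of $j\geq0$ with $a\in W_j$. It is nondecreasing in $W$.

\begin{lem}\label{DepthL}
If $|W|\leq m$, then every node $a$ has $\dep_W(a)\leq h$, and at least $d/2$ of its children have depth at most $\max\{\dep_W(a)-1,0\}$.
\end{lem}

\begin{proof}
Build $W_0$ from $W$ one node at a time, and suppose that the process reaches a set $W'$ of cardinality $\frac12(d/2)^h$. For each node of $W'\setminus W$, select $d/2$ of its children in $W'$. Start at any $a\in W'$ and move to a random selected child until $W$ is met or $h$ steps have been made. Walks of length $h$ have distinct endpoints, so this walk misses $W$ with probability at most $|W'|(d/2)^{-h}=1/2$.

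It follows that a uniformly random walk of length $h$ from $a$ meets $W$ with probability at least $2^{-h-1}$. Every node has $d$ parents, so the sum of the meeting probabilities over all starting nodes is at most $(h+1)|W|$. Hence
\[
|W'|\leq2^{h+1}(h+1)m=2(h+1)(d/4)^h,
\]
which is false for large $h$. So $|W_0|<\frac12(d/2)^h$.

A node of $W_h$ would have more than $(d/2)^h$ walks of length $h$ ending in $W_0$. Therefore $W_h=\emptyset$, which proves the first assertion. For the second, put $e=\max\{\dep_W(a),1\}$. Then $a\notin W_e$, so at least $d/2$ children of $a$ lie outside $W_{e-1}$.
\end{proof}

A \emph{label} is either the symbol \emph{high} or a pair $(r,i)$ consisting of a \emph{rank} $r\in[M]$ and a slot $i\in[d]$. Labels of the second kind are \emph{low}. A \emph{labeling} of a set assigns a label to each of its elements, and we identify it with its set of element--label pairs.

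In a labeling of $K\subseteq H$, a node $a$ with label $(r,i)$ \emph{demands} rank $r-1$ of the child $a^i$. The labeling is \emph{consistent} if all demands on the same node agree, and every node of $K$ that receives a demand is low and has the demanded rank. The nodes outside $K$ that receive a demand are called \emph{pending}.

A \emph{threshold} is a function $\tau:H\times[d]\to\mathbb Z$; an integer stands for a constant threshold. A labeling is \emph{$\tau$-admissible} if it is consistent and $r\geq\tau(a,i)$ whenever a node $a$ has label $(r,i)$. Restrictions of $\tau$-admissible labelings are $\tau$-admissible. For $t\geq1$ and $|W|\leq m$, define
\[
\tau^+_{t,W}(a,i)=t+2h+1+\dep_W(a^i),\qquad
\tau_{t,W}(a,i)=\begin{cases}\tau^+_{t,W}(a,i)&\text{if }a\in W,\\ t&\text{if }a\notin W.\end{cases}
\]
Both thresholds are nondecreasing in $W$, and
\begin{equation}\label{ThrE}
t\leq\tau_{t,W}\leq\tau^+_{t,W}\leq t+3h+1.
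\end{equation}

Let $\rho$ be a consistent labeling of at most $L$ nodes, so that it has at most $L$ pending nodes. List them in a fixed order. A tuple $\omega\in([d]^{2h})^L$ of slot sequences then determines a walk of length $2h$ from each pending node. Let $R(\rho,\omega)$ be the set of nodes visited by these walks at steps $0,\dots,2h-1$. It has at most $2hL$ elements. The escape problem is to pass the demands of $\rho$ along such walks until they leave a prescribed set $F$.

\begin{lem}\label{EscapeL}
Let $|K|\leq L$, $|W|\leq m$ and $|F|\leq2m$, and let $\rho$ be a $\tau^+_{t,W}$-admissible labeling of $K$. For at least a fraction $2^{-5hL}$ of all $\omega$, the labeling $\rho$ extends to a $\tau_{t,W}$-admissible labeling of $K\cup F\cup R(\rho,\omega)$ whose low nodes outside $K$ all lie in $R(\rho,\omega)$.
\end{lem}

\begin{proof}
Choose the walks one after another. At each step, move to one of the children given by Lemma \ref{DepthL} that is not in $K$, not pending, and not on an earlier walk. All children of a node lie in one layer, and a walk of length $2h$ meets each layer once. So at most $3L$ children are excluded, and at least $d/4$ choices remain.

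After the first $h$ steps of a walk there are at least $(d/4)^h\geq4m$ ways to finish it. Their endpoints are distinct, so at least half of them end outside $F$, and we use only those. For each walk, a fraction at least $\frac12 4^{-2h}\geq2^{-5h}$ of the slot sequences is thus allowed.

Let $b_0,\dots,b_{2h}$ be one of the chosen walks, and let $r$ be the rank demanded of $b_0$. Then $r\geq t+2h+\dep_W(b_0)$. For $0\leq j<2h$, give $b_j$ the rank $r-j$ and the slot leading to $b_{j+1}$. After doing this for all walks, make the unlabeled nodes of $F$ high. The walks are disjoint and their endpoints remain unlabeled, so the resulting labeling is consistent.

The labels on $K$ satisfy the threshold by \eqref{ThrE}, and all new ranks exceed $t$. It remains to consider a node $b_j\in W$ with $j<2h$. Its depth is positive, so the depth decreased in each of the first $j+1$ steps. Therefore
\[
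r-j\geq t+2h+\dep_W(b_0)-j\geq t+2h+1+\dep_W(b_{j+1}),
\]
as required.
\end{proof}

\section{Repairs with Subquadratically Many Points}\label{LowerS}

\begin{thm}\label{MainT}
For every $\varepsilon>0$ there is a constant $d$ such that the following holds for all sufficiently large $N$. There is a repairable set of implications $\Sigma$ on $N$ points, with $\|\Sigma\|\leq N^2$ and with left sides of cardinality at most $d$, such that every extended basis of its repair on at most $N^{2-\varepsilon}$ points has more than $2^{N^{1-\varepsilon}}$ implications.
\end{thm}

The proof compares two kinds of sets. The first describes a randomly placed copy of $H$, whose points support each other. The second describes a structure in which support runs out, but only after as many as $M$ rounds of \eqref{IterE}. We follow a derivation from a set of the first kind and measure its progress by a threshold. Unless there are very many implications, each batch of $N^{1-\varepsilon/2}$ derived points raises the threshold by only $O(\log N)$, while the derivation cannot finish until the threshold exceeds $M$.

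\begin{proof}
Choose $L\geq100$ with $(L^2-4)/(L^2+31L)>1-\varepsilon/2$, and put $h=\lfloor\log N/(L^2+31L)\rfloor$. Take $d,D,M,m,H$ from Section \ref{EscapeS}, and let
\[
E=D/16^h,\qquad q=2^{10hL},\qquad n=qM.
\]
For large $N$ we have $E=2^{h(L^2-4)}\geq N^{1-\varepsilon/2}$. It therefore suffices to exclude extended bases with at most $E^2$ points and at most $2^E$ implications.

Let $V$ be a set of $n$ \emph{vertices}. A random labeling $\lambda$ of $V$ labels the vertices independently, using high with probability $1/2$ and each low label with probability $1/(2Md)$. Let $V_r$ be its set of vertices of rank $r$, with $V_0=\emptyset$.

We assign to each vertex $u$ a word $(C_1(u),\dots,C_L(u))\in[q^2]^L$. Call $\lambda$ \emph{sound} if, for every $r\in[M]$ and every $u\notin V_r$, there is a $j$ with $C_j(u)\notin C_j(V_r)$. By the Chernoff bound, all $V_r$ have at most $q$ elements except with probability at most $Me^{-q/6}$. For such a labeling, independent uniformly random words violate soundness with probability at most $Mnq^{-L}\leq D^{-7}$. So we can fix the words in such a way that $\lambda$ is sound with probability at least $1-2D^{-7}$.

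The ground set $X$ has points $x_v$, points $y_{v,i}$ and \emph{switches} $s_{v,i,j,\alpha}$, where $v\in V$, $i\in[d]$, $j\in[L]$ and $\alpha\in[q^2]$. Their number is $n(1+d+dLq^2)\leq2^{h(L^2+31L)}\leq N$, and we add unused points to make $|X|=N$. The set $\Sigma$ consists of the following implications:
\begin{itemize}
\item $\{x_u\}\cup\{s_{v,i,j,C_j(u)}:j\in[L]\}\rightarrow\{y_{v,i}\}$ for $u,v\in V$ and $i\in[d]$.
\item $\{y_{v,1},\dots,y_{v,d}\}\rightarrow\{x_v\}$ for $v\in V$.
\end{itemize}
Its left sides have at most $d$ points, and $\|\Sigma\|=n^2d(L+2)+n(d+1)\leq N^2$. A set supported by $\emptyset$ contains no switch, hence no $y_{v,i}$, hence no $x_v$. So $\Sigma$ is repairable.

A \emph{placement} is an injection $c:H\to V$, and a random placement is a uniformly chosen one. Let
\[
S_c=\{s_{c(a),i,j,C_j(c(a^i))}:a\in H,\ i\in[d],\ j\in[L]\}.
\]
Together with all the points $x_{c(a)}$ and $y_{c(a),i}$, this forms a set supported by $S_c$. Thus
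\begin{equation}\label{PosE}
x_{c(a)}\in\gamma(S_c)\qquad\text{for all }a\in H.
\end{equation}

For a labeling $\lambda$ of $V$, let $S_\lambda$ consist of all switches except those $s_{v,i,j,\alpha}$ for which $\lambda(v)=(r,i)$ for some $r$ and $\alpha\notin C_j(V_{r-1})$. Then
\begin{equation}\label{NegE}
x_v\notin\gamma(S_\lambda)\qquad\text{if $\lambda$ is sound and $v$ is low.}
\end{equation}
Indeed, take a counterexample $v$ with label $(r,i)$ and with $r$ minimal. Then $y_{v,i}\in\gamma(S_\lambda)$, so there is a $u$ with $x_u\in\gamma(S_\lambda)$ and $C_j(u)\in C_j(V_{r-1})$ for all $j$. Soundness gives $u\in V_{r-1}$, contrary to the choice of $v$.

Now suppose that $\Gamma$ is an extended basis of $\langle X,\gamma\rangle$ on a set $Y$, with $|Y|\leq E^2$ and $|\Gamma|\leq2^E$. Say that $\lambda$ \emph{rejects} $g\in Y$ if $g\notin\phi_\Gamma(S_\lambda)$.

We construct a set $\Omega$ of labelings of $V$, starting from all sound labelings. Suppose that, for some $g\in Y$ and some labeling $\rho$ of at most $L$ vertices, the members of $\Omega$ that extend $\rho$ and reject $g$ form a nonempty set of probability at most $2^{-h^2}$. Remove that set from $\Omega$, and repeat as long as possible. Each of the $2^{O(h)}$ pairs $(g,\rho)$ is used at most once, so in the end
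\begin{equation}\label{OmegaE}
\Pr[\lambda\notin\Omega]\leq D^{-6}.
\end{equation}

A labeling of a subset of $V$ \emph{forces} $g$ if no member of $\Omega$ extends it and rejects $g$. A placement $c$ carries a labeling $\rho$ of $K\subseteq H$ to a labeling $c\rho$ of $c(K)$. Given $c$, we say that $K$ \emph{secures $g$ at threshold $\tau$} if $c\rho$ forces $g$ for every $\tau$-admissible labeling $\rho$ of $K$. This property depends only on the restrictions of $c$ and $\tau$ to $K$, and it is preserved when $K$ or $\tau$ increases. If $K$ secures every point in the left side of an implication of $\Gamma$, then it secures every point in the right side at the same threshold.

Let $\kappa=C_0h^2\log n=O(h^3)$. A labeling $U$ with $k$ high vertices and $l$ low vertices is given the \emph{weight}
\[
w(U)=(2\kappa)^{-k}(2Md\kappa)^{-l}.
\]

\begin{clm}\label{CoverC}
Let $\rho$ be a labeling of at most $L$ vertices that does not force $g$. There is a family $\mathcal U(g,\rho)$ of nonempty labelings, using only vertices not labeled by $\rho$, with the following properties. Every labeling that extends $\rho$ and forces $g$ contains a member of the family. For every labeling $U_0$, the members containing $U_0$ have total weight at most $w(U_0)$; in particular, the whole family has weight at most $1$.
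\end{clm}

\begin{clm}\label{ShrinkC}
With probability $1-o(1)$, a random placement has the following property for all $g\in Y$, $t\in[M]$ and $W\subseteq H$ with $|W|\leq m$. If some set of at most $2m$ nodes secures $g$ at threshold $\tau_{t,W}$, then some set of at most $L$ nodes secures $g$ at threshold $\tau^+_{t,W}$.
\end{clm}

\begin{clm}\label{WideC}
With probability $1-o(1)$, a random placement has the following property for all $2\leq t\leq M$ and all sets $A$ obtained from a left side of $\Gamma$ by deleting at most $E$ points. If each point of $A$ is secured at threshold $t-1$ by some set of at most $L$ nodes, then a single set of at most $m$ nodes secures all points of $A$ at threshold $t$.
\end{clm}

We first derive a contradiction from the claims. Fix a placement $c$ with the properties in Claims \ref{ShrinkC} and \ref{WideC}. List the points of $\phi_\Gamma(S_c)\setminus S_c$ in an order in which they can be derived, and cut the list into at most $E$ batches of at most $E$ points each, numbered from $0$. Let $t_e=2+(3h+2)e$, and note that $t_E\leq M$. We prove by induction on $e$ that every point lying in $S_c$ or in a batch before batch $e$ is secured at threshold $t_e-1$ by at most $L$ nodes.

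For $e=0$, the switch $s_{c(a),i,j,C_j(c(a^i))}$ is secured by $\{a,a^i\}$. Indeed, a consistent labeling that gives $a$ the label $(r,i)$ gives $a^i$ the rank $r-1$. So the switch lies in $S_\lambda$ whenever $\lambda$ extends the image of a consistent labeling of $\{a,a^i\}$.

For the inductive step, put $t=t_e$ and go through batch $e$ in order. We maintain a set $W$, initially empty, that secures at threshold $\tau_{t,W}$ all points of the batch treated so far. Each point will add at most $L$ nodes to $W$, so $|W|\leq LE\leq m$ throughout.

Let $g$ be the next point, and consider an implication that derives it. Delete from the left side the points of the current batch. By Claim \ref{WideC}, a set $F$ of at most $m$ nodes secures the remaining points at threshold $t$. Hence $F\cup W$ secures the whole left side, and therefore $g$, at threshold $\tau_{t,W}$. By Claim \ref{ShrinkC}, a set $K$ of at most $L$ nodes secures $g$ at threshold $\tau^+_{t,W}$. We may replace $W$ by $W\cup K$, since $\tau_{t,W\cup K}$ is at least $\tau_{t,W}$ everywhere and at least $\tau^+_{t,W}$ on $K$. By \eqref{ThrE}, the set $K$ also secures $g$ at threshold $t+3h+1=t_{e+1}-1$. This completes the induction.

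Take any node $a$. By \eqref{PosE}, the point $x_{c(a)}$ is on the list, so it is secured at threshold $M$ by a set $K$ of at most $L$ nodes. Choose $i$ with $a^i\notin K$. Let $\rho$ give $a$ the label $(M,i)$ and make the nodes of $K\setminus\{a\}$ high. Then $\rho$ is $M$-admissible, so $c\rho$ forces $x_{c(a)}$. A random $\lambda$ extends $c\rho$ with probability at least $2^{-L}/(2Md)>D^{-6}$. By \eqref{OmegaE}, some member of $\Omega$ extends $c\rho$, and by \eqref{NegE} it rejects $x_{c(a)}$. This is the desired contradiction.

\begin{proof}[Proof of Claim \ref{CoverC}]
Let $\mathcal F$ be the family of labelings $\rho'$, using only vertices not labeled by $\rho$, such that $\rho\cup\rho'$ forces $g$. By the construction of $\Omega$, the members of $\Omega$ that extend $\rho$ and reject $g$ have probability greater than $2^{-h^2}$. None of them contains a member of $\mathcal F$.

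To apply Theorem \ref{PPT} we use two standard devices, cloning \cite{PrRi24} and a coupling that changes one coordinate at a time \cite{McD80}. Split the label high into $Md$ equally likely clones, so that all labels have probability $\pi=1/(2Md)$. Let $\mathcal F'$ consist of all labelings obtained from members of $\mathcal F$ by choosing a clone at each high vertex.

One vertex at a time, replace its single random label by a random set that includes each label independently with probability $\pi$. This does not increase the probability of containing a member of $\mathcal F'$. To see this, condition on the other vertices. Since members of $\mathcal F'$ use at most one label per vertex, the event either holds already or asks that the vertex receive one of $k$ specified labels, for some $k\geq0$. In the latter case its probability changes from $k\pi$ to $1-(1-\pi)^k\leq k\pi$.

So a random set of vertex--label pairs with inclusion probability $\pi$ contains no member of $\mathcal F'$ with probability greater than $2^{-h^2}$. The union of $h^2$ independent random sets with inclusion probability $\pi/h^2$ has inclusion probability at most $\pi$. Each of these sets therefore contains a member with probability less than $1/2$. By Theorem \ref{PPT}, $\mathcal F'$ has a cover $\mathcal U'$ with $\sum_{U\in\mathcal U'}(\pi/\kappa)^{|U|}\leq1/2$. We may discard the members of $\mathcal U'$ that are not labelings.

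Choose one clone at each vertex uniformly and independently. Keep the members of $\mathcal U'$ that use no other clones, and rename the chosen clones high. The result covers $\mathcal F$. A member $U$ with $k$ high vertices is kept with probability $(Md)^{-k}$, and then has weight $(Md)^k(\pi/\kappa)^{|U|}$. Hence $\mathcal F$ has a cover of total weight at most $1/2$.

Let $\mathcal U(g,\rho)$ be a cover of $\mathcal F$ by labelings that has minimum total weight. Each of its members lies in a member of $\mathcal F$. None is empty, since $w(\emptyset)=1$. If the members containing $U_0$ had total weight greater than $w(U_0)$, replacing them by $U_0$ would give a lighter cover.
\end{proof}

The other two claims use a common estimate. A \emph{partial placement} $p$ is an injection from a subset of $H$ to $V$, and $|p|$ is the cardinality of its domain. Let $U$ label vertices outside the image of $p$, and let $R\subseteq H$ have at most $2hL$ nodes. Let $\Ext(p,U,R)$ be the set of partial placements $p'\supseteq p$ whose new vertices are exactly those labeled by $U$, and in which each low vertex of $U$ is the image of a node of $R$.

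If $U$ has $k$ high and $l$ low vertices, then $\Ext(p,U,R)$ has at most $M^k(2hL)^l$ members. Given that a random placement extends $p$, it extends each of them with probability at most $(n-M)^{-k-l}\leq(2/n)^{k+l}$. Since $n=qM$, we obtain
\begin{equation}\label{ExtE}
\sum_{p'\in\Ext(p,U,R)}\Pr[c\supseteq p'\mid c\supseteq p]\leq\theta^{|U|}w(U),
\qquad\text{where }\theta=\frac{8hLd\kappa}{q}.
\end{equation}
Put $\zeta=2^{-4hL}$. For large $h$, the parameters satisfy
\begin{equation}\label{ParE}
2^{5hL}(h+1)^{dL}\theta\leq\zeta,\qquad
(2\kappa(d+1))^L\theta\leq\tfrac12,\qquad
|Y|M\zeta^{L+1}\leq D^{-1}.
\end{equation}

\begin{proof}[Proof of Claim \ref{ShrinkC}]
Fix $g$ and $t$. Let $\mathcal B$ be the set of placements for which the property fails for some $W$, and put $f(p)=\Pr[c\in\mathcal B\mid c\supseteq p]$. We prove by downward induction on $|p|$ that
\[
f(p)\leq\zeta^{L+1-|p|}.
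\]
The claim then follows by taking $p=\emptyset$, summing over $g$ and $t$, and using \eqref{ParE}.

The inequality is trivial when $|p|>L$, so let $p$ have domain $K$ with $|K|\leq L$. By Lemma \ref{DepthL}, there are at most $(h+1)^{dL}$ possibilities for the restriction $\sigma$ of $\tau^+_{t,W}$ to $K\times[d]$ as $W$ varies. Consider those $\sigma$ for which $K$ does not secure $g$. For each of them, fix a $\sigma$-admissible labeling $\rho_\sigma$ of $K$ such that $p\rho_\sigma$ does not force $g$. These choices depend on the placement only through $p$.

Let $c\in\mathcal B$ extend $p$, and let $W$ witness the failure. Some set $F$ of at most $2m$ nodes secures $g$ at threshold $\tau_{t,W}$, whereas $K$ does not secure $g$ at threshold $\tau^+_{t,W}$. So the restriction $\sigma$ belonging to $W$ is one of those considered.

Apply Lemma \ref{EscapeL} to $\rho_\sigma$. For at least a fraction $2^{-5hL}$ of all $\omega$, it gives a $\tau_{t,W}$-admissible extension that labels all of $F$. The image of this extension forces $g$, so it contains some $U\in\mathcal U(g,p\rho_\sigma)$. Hence $c$ extends a member $p'$ of $\Ext(p,U,R(\rho_\sigma,\omega))$. Averaging over $c$ and over a uniformly random $\omega$ gives
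\[
f(p)\leq2^{5hL}\sum_\sigma\mathbb E_\omega\sum_{U}\sum_{p'}\Pr[c\supseteq p'\mid c\supseteq p]\,f(p'),
\]
where $U$ and $p'$ range over the two families just named. By the inductive hypothesis and \eqref{ExtE}, the inner double sum is at most
\[
\zeta^{L+1-|p|}\sum_U(\theta/\zeta)^{|U|}w(U)\leq\zeta^{L+1-|p|}\,\theta/\zeta .
\]
Here we used that $\theta\leq\zeta$, that each $U$ is nonempty, and that the total weight is at most $1$. The first inequality in \eqref{ParE} completes the induction.
\end{proof}

\begin{proof}[Proof of Claim \ref{WideC}]
We first remove a small set of placements that does not depend on $A$. Fix $g$ and $t$. Call a partial placement $p$ \emph{open} if $|p|\leq L$ and its domain does not secure $g$ at threshold $t$. For each open $p$, fix a $t$-admissible labeling $\rho_p$ of its domain such that $p\rho_p$ does not force $g$, and let $R_p$ be the set of pending nodes of $\rho_p$. The \emph{successors} of $p$ are the members of the sets $\Ext(p,U,R_p)$ with $U\in\mathcal U(g,p\rho_p)$. Partial placements that are not open have no successors. A \emph{descendant} is obtained by passing to a successor zero or more times.

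Given that $c\supseteq p$, the probability that $c$ extends a descendant of $p$ with more than $L$ nodes is at most $\theta^{L+1-|p|}$. This is trivial if $p$ is not open, and for open $p$ it follows by downward induction from \eqref{ExtE} and Claim \ref{CoverC}. Call $c$ \emph{tame} if, for every $g$ and $t$, it extends no descendant of $\emptyset$ with more than $L$ nodes. By \eqref{ParE}, a random placement is tame with probability $1-o(1)$.

Now fix $A$ and $t$. Let $\mathcal B$ be the set of tame placements for which the property fails, and put $f(p)=\Pr[c\in\mathcal B\mid c\supseteq p]$. We prove by downward induction on $|p|$ that
\begin{equation}\label{WideE}
f(p)\leq2^{-(m-|p|)/L}.
\end{equation}
This implies the claim. Indeed, the number of pairs $(A,t)$ is at most $2^E(E^2+1)^EM=2^{O(hE)}$, while $m/L=2^hE/L$.

We may assume that $|p|<m$ and $f(p)>0$. Then some $g\in A$ is not secured at threshold $t$ by the domain of $p$. For this $g$ and $t$, choose a maximal descendant $p_0$ of $\emptyset$ contained in $p$. Since $p$ has a tame extension, $|p_0|\leq L$, and so $p_0$ is open. Let $K$ be its domain, and write $\rho=\rho_{p_0}$, $R=R_{p_0}$ and $\mathcal U=\mathcal U(g,p_0\rho)$. All of these choices depend only on $p$.

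Let $c\in\mathcal B$ extend $p$. Some set $K'$ of at most $L$ nodes secures $g$ at threshold $t-1$. Extend $\rho$ to $K\cup K'$ as follows. Give each node of $K'\cap R$ its demanded rank, and choose the slots of these nodes so that they lead to distinct children outside $K\cup K'\cup R$. This is possible because $d>4L$. Make the other nodes of $K'\setminus K$ high. The extension is $(t-1)$-admissible, so its image forces $g$ and contains some $U\in\mathcal U$, necessarily with $|U|\leq L$.

Split $U$ into three parts. Let $U_0$ and $U_1$ consist of its low and its high vertices in the image of $p$, respectively, and let $U_2$ be the rest. If $U_2$ were empty, then a successor of $p_0$ would be contained in $p$, contrary to maximality. So $U_2\neq\emptyset$, and $c$ extends a member of $\Ext(p,U_2,R)$.

The part $U_0$ gives the demanded ranks to the images under $p$ of some nodes of $R$. There are therefore at most $(d+1)^L$ possibilities for $U_0$ as $c$ varies. Moreover,
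\[
w(U_2)=(2\kappa)^{|U_1|}\,\frac{w(U)}{w(U_0)}\leq(2\kappa)^L\,\frac{w(U)}{w(U_0)}.
\]
Sum over all $U$ that arise from some $c\in\mathcal B$ extending $p$, grouping them by $U_0$. Using \eqref{ExtE}, Claim \ref{CoverC} and \eqref{ParE}, we get
\[
\sum_U\ \sum_{p'\in\Ext(p,U_2,R)}\Pr[c\supseteq p'\mid c\supseteq p]
\leq\theta\sum_Uw(U_2)\leq\theta(2\kappa)^L(d+1)^L\leq\frac12 .
\]
Every $c\in\mathcal B$ extending $p$ extends one of these $p'$. Each $p'$ satisfies $|p|<|p'|\leq|p|+L$, so $f(p')\leq2\cdot2^{-(m-|p|)/L}$ by the inductive hypothesis. This proves \eqref{WideE}.
\end{proof}

All three claims hold, and the theorem follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ada17}
K. Adaricheva, \emph{Optimum basis of finite convex geometry}, Discrete Appl. Math. \textbf{230} (2017), 11--20.

\bibitem{ADGPT26}
J. Ara\'ujo, M.C. Dourado, M. Gutierrez, F. Protti and S. Tondato, \emph{Convex geometries and directed paths on three vertices}, arXiv:2606.24707 (2026).

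\bibitem{BeDe94}
R. Ben-Eliyahu and R. Dechter, \emph{Propositional semantics for disjunctive logic programs}, Ann. Math. Artif. Intell. \textbf{12} (1994), 53--87.

\bibitem{Bic22}
T. Bichoupan, \emph{Complexity results for implication bases of convex geometries}, arXiv:2211.08524 (2022).

\bibitem{CaOl25}
B.P. Cavalar and I.C. Oliveira, \emph{Boolean circuit complexity and two-dimensional cover problems}, arXiv:2503.14117 (2025).

\bibitem{Doi14}
J.-P. Doignon, \emph{Learning spaces, and how to build them}, Formal Concept Analysis (ICFCA 2014), Lecture Notes in Comput. Sci. 8478, Springer, 2014, 1--14.

\bibitem{EdJa85}
P.H. Edelman and R.E. Jamison, \emph{The theory of convex geometries}, Geom. Dedicata \textbf{19} (1985), 247--270.

\bibitem{GGKS20}
A. Garg, M. G\"o\"os, P. Kamath and D. Sokolov, \emph{Monotone circuit lower bounds from resolution}, Theory Comput. \textbf{16} (2020), article 13.

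\bibitem{KoLo84}
B. Korte and L. Lov\'asz, \emph{Shelling structures, convexity and a happy end}, Graph Theory and Combinatorics (Cambridge, 1983), Academic Press, 1984, 219--232.

\bibitem{LeMa92}
F.T. Leighton and B.M. Maggs, \emph{Fast algorithms for routing around faults in multibutterflies and randomly-wired splitter networks}, IEEE Trans. Comput. \textbf{41} (1992), 578--587.

\bibitem{LiRa06}
V. Lifschitz and A. Razborov, \emph{Why are there so many loop formulas?}, ACM Trans. Comput. Log. \textbf{7} (2006), 261--268.

\bibitem{LMMPZ22}
S. Lovett, R. Meka, I. Mertz, T. Pitassi and J. Zhang, \emph{Lifting with sunflowers}, Innovations in Theoretical Computer Science (ITCS 2022), LIPIcs 215, 2022.

\bibitem{McD80}
C. McDiarmid, \emph{Clutter percolation and random graphs}, Math. Programming Stud. \textbf{13} (1980), 17--25.

\bibitem{MNV26}
A. Meunier, L. Nourine and S. Vilmin, \emph{Characterizing the optimum bases of a convex geometry using quasi-closed hypergraphs}, arXiv:2603.14615 (2026).

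\bibitem{PaPh24}
J. Park and H.T. Pham, \emph{A proof of the Kahn--Kalai conjecture}, J. Amer. Math. Soc. \textbf{37} (2024), 235--243.

\bibitem{PrRi24}
T. Przyby\l owski and O. Riordan, \emph{Thresholds, expectation thresholds and cloning}, Electron. J. Combin. \textbf{31} (2024).

\bibitem{Raz85}
A.A. Razborov, \emph{Lower bounds on the monotone complexity of some Boolean functions}, Dokl. Akad. Nauk SSSR \textbf{281} (1985), 798--801.

\bibitem{Ros14}
B. Rossman, \emph{The monotone complexity of $k$-clique on random graphs}, SIAM J. Comput. \textbf{43} (2014), 256--279.

\bibitem{Wild94}
M. Wild, \emph{A theory of finite closure spaces based on implications}, Adv. Math. \textbf{108} (1994), 118--139.

\bibitem{YHM17}
H. Yoshikawa, H. Hirai and K. Makino, \emph{A representation of antimatroids by Horn rules and its application to educational systems}, J. Math. Psych. \textbf{77} (2017), 82--93.

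\end{thebibliography}

\end{document}
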